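# Solving the linear transport equation with reflecting walls requires a deep neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how large a neural network must be to solve the linear transport equation with specular reflection. In convex domains defined by polynomial inequalities with rational coefficients, deep networks of size polynomial in $1/\varepsilon$ bring both the loss and the error below $\varepsilon$. Moreover, depth is necessary. In a solid circular cone, with constant cross-sections and a polynomial initial datum, fixed-depth networks and finite elements of size $W$ have $L^2$ error at least $c(\log W)^{-4}$. The exponent 4 is sharp. Algebraic convergence also fails for generic smooth, fully compatible data in an open class of convex domains with a curved edge.

## 1. Introduction

Deep learning offers a mesh-free way to solve partial differential equations (PDEs). In the physics-informed approach [2], one minimizes the residuals of the equation and of its side conditions over a class of deep neural networks (DNNs). This is attractive for the linear transport equation of neutron and radiation physics, where the unknown depends on six variables and the geometry can be complicated. However, it is rarely known how large the network must be, or whether it can do anything that a traditional method cannot.

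Chen, Liu and Mu [1] proved that two-layer networks make the loss for this equation tend to zero if the solution is $C^1$, and that the loss controls the error under inflow conditions. They give no rate in terms of network size, and they state the case of specular reflection without proof. Related error estimates for kinetic models appear in [3, 4, 5], and approximation rates for transport without collisions or reflection in [6, 7].

We show that specular reflection separates deep networks exponentially from both shallow networks and mesh-based methods. Our results are the following.

1) In convex domains defined by polynomial inequalities with rational coefficients, networks with depth, width and weights at most $\varepsilon^{-C}$ reach loss $\varepsilon^2$. No regularity of the solution is assumed (Theorem 4.5).

2) The specular loss of [1] controls the error (Theorem 4.6).

3) In a solid cone whose height exceeds its radius, with a polynomial initial datum, a tanh network with $L$ layers, width $W$, weights at most $B$ and error $\varepsilon$ must satisfy
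$$L\log(2WB)\ge c\,\varepsilon^{-1/4}.$$
Similar bounds hold for piecewise polynomial activations with unrestricted weights, and for adaptive finite elements of any order. The exponent is sharp (Theorem 5.1).

4) In an open class of convex domains that includes ordinary lenses, generic $C^\infty$ data vanishing to infinite order at the wall give solutions with no Sobolev regularity of positive order (Theorem 5.4).

Exponential separations of this kind were obtained by Telgarsky [8] and in [9], for iterated maps that change with the depth being tested. We use their method of counting oscillations. The separation for hyperbolic PDEs in [10] concerns reduced models of parametric families, and compares algebraic with geometric rates. To our knowledge, ours is the first case of a single linear initial-boundary value problem, with constant coefficients and polynomial data, in which fixed depth gives only a logarithmic rate and growing depth gives an algebraic one.

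The loss of regularity contrasts with the results for smooth convex domains [11] and convex obstacles [12]. A comparable loss is known for specially constructed rough velocity fields [13].

The cause is a family of particles gliding along an edge. A particle with transverse speed $\eta$ is pressed into the edge by centrifugal force and is reflected about $1/\eta$ times per unit time. After rescaling, it moves like a mass falling in a wedge. That system was introduced by Lehtihet and Miller [14], and its hyperbolicity follows from Wojtkowski's work on falling balls [15]. Our invariant quadrant is modelled on his, and we treat singularities in the manner of [16]. Hyperbolic convex billiards in three dimensions are known [17]. What matters here is that the expansion rate $1/\eta$ is unbounded, while the particles involved occupy a volume $\eta^6$ that is only polynomially small.

The paper is organized as follows. Sections 2 and 3 introduce the equation, the networks and the loss. Section 4 proves the convergence results. Section 5 proves the lower bounds for two test problems, and Section 6 concludes.

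## 2. The transport equation

Let $X\subset\mathbb R^3$ be bounded, open and convex, with piecewise smooth boundary and outer normal $n_x$. Put $Z=X\times\mathbb S^2$ and $K=(0,T)\times Z$. We consider
$$D\psi:=\partial_t\psi+\Omega\cdot\nabla_x\psi=\mathcal L\psi:=\sigma_s\langle\psi\rangle-\sigma_t\psi,\qquad \psi(0)=\psi_0,\tag{2.1}$$
with $\psi(t,x,\Omega)=\psi(t,x,\mathcal R\Omega)$ on $\partial X$, where $\mathcal R\Omega=\Omega-2(\Omega\cdot n_x)n_x$. Here $\langle\cdot\rangle$ is the angular average, $\sigma_s,\sigma_a\ge0$ are constants, and $\sigma_t=\sigma_s+\sigma_a$.

The billiard flow $\Phi_t$ is defined for almost every $z=(x,\Omega)$ and preserves $dz=dx\,d\Omega$ [18, Ch. 6]. For bounded $\psi_0$, the solution is the unique bounded function satisfying
$$\psi(t)=e^{-\sigma_tt}\psi_0\circ\Phi_{-t}+\sigma_s\int_0^te^{-\sigma_t(t-s)}\langle\psi(s)\rangle\circ\Phi_{s-t}\,ds.\tag{2.2}$$
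The change $\Omega\mapsto-\Omega$ conjugates $\Phi_{-t}$ to $\Phi_t$.

A trajectory consists of *chords*. By convexity, a chord is determined by its *label* $y=(x-t\Omega,\Omega)\in\mathbb R^3\times\mathbb S^2$. Let $t_\mp(y)$ be its entry and exit times and $\beta(y)$ the next label. At either end of the chord, $dy=|\Omega\cdot n_x|\,dt\,dS\,d\Omega$. For $\varphi\ge0$, integrating $\varphi/(t_+-t_-)$ along the flow gives Santaló's formula
$$\int_Z\ \sum_{y\text{ on the trajectory of }z}\varphi(y)\,dz=\int\varphi\,dy.\tag{2.3}$$

Constants $c,C>0$ may depend on $X$, $T$, the cross-sections, and $\psi_0$ when it is fixed.

## 3. The Neural Network approach

A network with $L$ layers composes $L$ affine maps, with an activation applied componentwise between them. Its input is $(t,x,\Omega)$. We write $\mathcal N(L,W,B)$, with $B\ge1$, for the networks having at most $L$ layers, at most $W$ neurons per hidden layer, and weights and biases bounded by $B$. Our upper bounds use $\tanh$ or $\max(s,0)^2$. Both are admissible in [1].

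### 3.1. Definition of loss functions

We use the loss of [1] in its integral form:
$$Loss(g)=\|Dg-\mathcal Lg\|^2_{L^2(K)}+\|g(0)-\psi_0\|^2_{L^2(Z)}+\int_0^T\!\!\int_{\partial X\times\mathbb S^2}|g(t,x,\Omega)-g(t,x,\mathcal R\Omega)|^2\,dS\,d\Omega\,dt.$$
The three terms are denoted by $Loss_{\rm GE}$, $Loss_{\rm IC}$ and $Loss_{\rm BC}$.

## 4. Analysis main results

### 4.1. Preliminaries

Suppose that $X$ is semialgebraic. Let $Y$ be the bounded open set of labels of chords occupied at some time in $(0,T)$. We recall a standard consequence of cell decomposition, Łojasiewicz's inequality and the tube estimate [19, 20]. Given finitely many semialgebraic functions defined almost everywhere on $Y$, there are a closed set $\Sigma\supset\partial Y$ and an exponent $q\ge1$ such that:

- the functions are $C^1$ on $Y\setminus\Sigma$;
- they and their gradients are bounded by $C\operatorname{dist}(y,\Sigma)^{-q}$;
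- $|\{y\in Y:\operatorname{dist}(y,\Sigma)<\kappa\}|\le C\kappa$.

Apply this to $t_\pm$, $\beta^{\pm1}$, and the reciprocals of $t_+-t_-$, $t_-$ and $T-t_+$. A trajectory is *$\kappa$-good* if all its labels in $Y$ have distance at least $\kappa$ from $\Sigma$. It then has at most $C\kappa^{-q}$ labels in $Y$.

**Lemma 4.1.** *The points $z$ whose trajectory is not $\kappa$-good have measure at most $C\kappa$. The labels in $Y$ on these trajectories have measure at most $C\kappa^{1/(q+1)}$.*

**Proof.** The first claim follows from (2.3). Any trajectory has at most $C\lambda^{-q}$ labels in $Y$ at distance at least $\lambda$ from $\Sigma$. By (2.3), the second measure is therefore at most $C\lambda+C\kappa\lambda^{-q}$. Take $\lambda=\kappa^{1/(q+1)}$. ∎

A *program of size $m\ge2$* starts from $(t,x,\Omega)$ and makes at most $m$ steps. Each step multiplies two earlier values, or forms an affine combination of earlier values with coefficients bounded by $m$. All values must be bounded by $m$ on $\overline K$.

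**Lemma 4.2.** *For either activation, some network in $\mathcal N(m^C,m^C,m^C)$ approximates the output of the program and its gradient within $2^{-m}$ on $\overline K$.*

**Proof.** The identity $4ab=(a+b)^2-(a-b)^2$, also used with $b=1$, turns the program into a network with activation $s^2$. Its size, weights and values are polynomially bounded. Since $s^2=\max(s,0)^2+\max(-s,0)^2$, this settles one case.

For tanh, put
$$A(s)=M^{-2}\sum_{|j|\le M^2}j\tanh(s-j/M).$$
Then $A'(s)$ is a truncated trapezoidal sum for $\int b\operatorname{sech}^2(s-b)\,db=2s$. The integrand is analytic in $|\operatorname{Im}b|\le1$ and decays exponentially there. Hence $A(s)-A(0)-s^2$ and its derivative are $O(M^2e^{-M})$ for $|s|\le M/2$.

Replace every square by $A-A(0)$. The network magnifies errors in values and gradients by at most $\exp(m^C)$, so a large power $M$ of $m$ suffices. ∎

The next two lemmas prepare the lower bounds. Let $\nu\in\mathbb R^3$ be a unit vector and $g$ a function on $Z$. Define
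$$\operatorname{Var}_\nu g=\int_{\mathbb S^2}\int_{\nu^\perp}\operatorname{TV}\big(s\mapsto g(x+s\nu,\Omega)\big)\,dx\,d\Omega,$$
where the total variation is taken inside $X$.

**Lemma 4.3** (cf. [8])**.** *In each of the following cases, the truncation of $g(t)$ to a fixed bounded range has $\operatorname{Var}_\nu\le e^{C\Lambda}$. Piecewise activations are continuous and have finitely many pieces.*

| Approximation $g$ | $\Lambda$ |
|---|---|
| Network, Lipschitz activation | $L\log(2WB)$ |
| Network, piecewise linear activation, any weights | $L\log(2W)$ |
| Network, piecewise polynomial activation, any weights | $L^2+L\log(2W)$ |
| Piecewise polynomial in $x$ of degree $<k$ on $W$ convex cells, which may depend on $(t,\Omega)$ | $\log(2kW)$ |

**Proof.** In the first case $|\nabla g|\le(CWB)^L$. In the others it suffices to count monotone pieces along a line. For an activation of degree $k$, the neurons of layer $j$ are polynomials of degree at most $k^j$ on a common partition into $N_j$ intervals, where $N_{j+1}\le N_j(1+CWk^j)$. The output has at most $k^LN_L$ monotone pieces. In the last case, each cell meets the line in one interval. ∎

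**Lemma 4.4.** *Let $S\subset S'\subset Z$. Suppose each $z\in S$ is the midpoint of a segment $J\subset S'$ in the spatial direction $\nu$, with $|J|\le l$ and $\inf_{a\in\mathbb R}\int_J|f-a|\ge\omega|J|$. Then, for every $g$,*
$$\tfrac15\,\omega|S|\le\|f-g\|_{L^1(S')}+l\operatorname{Var}_\nu g.$$

**Proof.** We have $\omega|J|\le\int_J|f-g|+l\operatorname{TV}_J(g)$. On each line, sum this over a disjoint family given by Vitali's covering lemma. Then integrate over the lines. ∎

### 4.2. Convergence of the loss function

**Theorem 4.5.** *Let $X$ be defined by finitely many polynomial inequalities with rational coefficients, and let $\psi_0$ be Lipschitz. For either activation and each $\varepsilon\in(0,\frac12)$, some $g\in\mathcal N(\varepsilon^{-C},\varepsilon^{-C},\varepsilon^{-C})$ has $Loss(g)\le\varepsilon^2$.*

**Proof.** It is enough to obtain the bound $C\varepsilon^2$.

*Step 1: the scattering source.* The averaging lemma [21] states that
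$$\|\langle f\rangle\|_{H^{1/2}(\mathbb R^4)}\le C(\|f\|_{L^2}+\|Df\|_{L^2}).$$
Apply it to $\chi\psi$, where $\chi(t,x)$ cuts off a layer of width $\varepsilon^2$ at the boundary of $(0,T)\times X$. The right side is $O(\varepsilon^{-2})$. Mollifying at scale $\varepsilon^6$ gives a function $\tilde\rho$ with
$$|\tilde\rho|\le C,\qquad|\nabla\tilde\rho|\le C\varepsilon^{-6},\qquad\|\tilde\rho-\langle\psi\rangle\|_{L^2}\le C\varepsilon.$$
Let $\tilde\psi$ be the right side of (2.2) with $\tilde\rho$ in place of $\langle\psi\rangle$. Then $\|\tilde\psi-\psi\|_{L^2}\le C\varepsilon$, and so $\|D\tilde\psi-\mathcal L\tilde\psi\|_{L^2}\le C\varepsilon$.

For $y\in Y$, let $U_y(t)$ be the value of $\tilde\psi$ at time $t$ on the trajectory containing $y$. Since $U_y'=\sigma_s\tilde\rho(t,x(t))-\sigma_tU_y$, we have $|U_y''|\le C\varepsilon^{-6}$. Take $N=\lceil\varepsilon^{-14}\rceil$, and let $b_0,\dots,b_N$ be the Bernstein basis on $[0,T]$. The Bernstein polynomial of $U_y$ is within $C\varepsilon^{-6}N^{-1/2}\le C\varepsilon$ of $U_y$ in $C^1$, and is exact at $t=0$. Define
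$$g_1(t,x,\Omega)=\sum_kU_y(kT/N)\,b_k(t),\qquad y=(x-t\Omega,\Omega).$$
Because $Dy=0$, we get $Loss_{\rm GE}(g_1)\le C\varepsilon^2$. Also $Loss_{\rm IC}(g_1)=0$. The coefficients depend only on the trajectory, so $Loss_{\rm BC}(g_1)=0$.

*Step 2: computing the coefficients.* Let $\kappa=\varepsilon^{C_1}$, with $C_1$ to be chosen. A $\kappa$-good trajectory is recovered on $[0,T]$ from any of its labels in $Y$ by at most $C\kappa^{-q}$ applications of $\beta^{\pm1}$. Each magnifies small errors by at most $C\kappa^{-q}$. Working with $M=\lceil\kappa^{-C}\rceil$ binary digits therefore gives all labels and reflection times within $2^{-M/2}$. The bounds on $1/t_-$ and $1/(T-t_+)$ ensure that the first and last chords are correctly identified.

Each evaluation takes time polynomial in $M$, by bisection. Indeed, by quantifier elimination, comparing a coordinate of $\beta^{\pm1}(a,\omega/|\omega|)$ or $t_\pm(a,\omega/|\omega|)$ with a number $s$ amounts to testing the signs of fixed polynomials in $(a,\omega,s)$ with rational coefficients.

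Using tables of polynomial size for $\psi_0$, $\tilde\rho$ and $e^{-\sigma_tt}$, Riemann sums now give every $U_y(kT/N)$ within $\varepsilon/N$. A polynomial-time computation with such tables is performed by a circuit of $m\le\varepsilon^{-C}$ NAND gates [22, Ch. 6].

*Step 3: the program.* We use a version of bit extraction [23]. Scale each coordinate of $y$ to $s_0=\cos\pi\theta\in[-1,1]$, and set $s_{j+1}=2s_j^2-1$, so that $s_j=\cos2^j\pi\theta$. The first $M+C$ signs determine $s_0$ to the required precision. This decoding takes polynomial time, and we include it in the circuit.

Outside a set of labels of measure $C\kappa$, all these $|s_j|$ exceed $\kappa/M$. Polynomially many iterations of $s\mapsto(3s-s^3)/2$, which preserves $[-1,1]$, then give their signs within $2^{-m}\varepsilon/N$. Map these values affinely to $[0,1]$ and replace each NAND gate by $1-ab$. This operation preserves $[0,1]$ and at most doubles errors.

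We obtain coefficients $c_k(y)$ that are bounded by $C$ on all of $Y$. By Lemma 4.1, they are within $C\varepsilon/N$ of $U_y(kT/N)$ outside a set $Y'$ with $|Y'|\le C\kappa^{1/(q+1)}$. Computing the $b_k$ by de Casteljau's recursion, we see that
$$g_2=\sum_kc_k(x-t\Omega,\Omega)\,b_k(t)$$
is the output of a program of polynomial size.

The quantity $|g_2-g_1|+|D(g_2-g_1)|$ is at most $C\varepsilon$ for labels outside $Y'$, and at most $CN$ otherwise. Interior and initial points with label in $Y'$ have measure at most $C|Y'|$. Boundary points with such a label have measure at most $C|Y'|^{1/2}$, as one sees by splitting at $|\Omega\cdot n_x|=|Y'|^{1/2}$. Thus $Loss(g_2)\le C\varepsilon^2$ for large $C_1$, and Lemma 4.2 finishes the proof. ∎

### 4.3. Convergence of the DNN solution

A trajectory may be reflected arbitrarily often, and each reflection contributes an error. The proof below shows that the unweighted boundary loss compensates for this.

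**Theorem 4.6.** *For every Lipschitz function $g$,*
$$\sup_{t\le T}\|g(t)-\psi(t)\|^2_{L^2(Z)}\le C\,Loss(g).$$

**Proof.** Choose a ball $B(x_0,r_0)\subset X$. By convexity, $(x-x_0)\cdot n_x\ge r_0$ on $\partial X$. The bounded quantity $(x-x_0)\cdot\Omega$ increases at unit speed in flight, and drops by at least $2r_0|\Omega\cdot n_x|$ at each reflection. Hence $\sum|\Omega\cdot n_x|\le C$ over the reflections in $[0,T]$.

If $[g]$ denotes the jump of $g$ at a reflection, then
$$\Big(\sum|[g]|\Big)^2\le C\sum\frac{[g]^2}{|\Omega\cdot n_x|}.$$
By (2.3), the integral of the right side over $Z$ is at most $C\,Loss_{\rm BC}$. Integrating $D(g-\psi)=\mathcal L(g-\psi)+(Dg-\mathcal Lg)$ along trajectories gives
$$\|(g-\psi)(t)\|_{L^2}\le C\,Loss(g)^{1/2}+C\int_0^t\|(g-\psi)(s)\|_{L^2}\,ds.$$
Grönwall's inequality concludes the proof. ∎

## 5. Test problems

### 5.1. The solid cone

Let $r=(x_1^2+x_2^2)^{1/2}$ and $\ell=x_1\Omega_2-x_2\Omega_1$. Fix $H>1$ and take
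$$X=\{0<x_3<H(1-r)\},\qquad\psi_0=1+\ell\,\Omega_3.$$
Reflection in the plane through $x$ and the axis commutes with the flow, fixes $\Omega_3$, and reverses $\ell$. Thus $(\ell\Omega_3)\circ\Phi_{-t}$ has zero angular average, and
$$\psi(t)=e^{-\sigma_at}+e^{-\sigma_tt}(\ell\Omega_3)\circ\Phi_{-t}.\tag{5.1}$$

**Theorem 5.1.** *(a) For each $t\in(0,T]$ and all sufficiently large $P$,*
$$\operatorname{Var}_{e_3}g\le P\quad\Longrightarrow\quad\|\psi(t)-g\|_{L^2(Z)}\ge c\,(t/\log P)^4.$$
*In particular, $\psi(t)\notin L^2(\mathbb S^2;H^s(X))$ for every $s>0$.*

*(b) Every approximation in Lemma 4.3 has $\|\psi-g\|_{L^2(K)}\ge c\Lambda^{-4}$. Every network there has $Loss(g)\ge c\Lambda^{-8}$.*

*(c) For all large $W$, some tanh network $g\in\mathcal N(2,W,W)$ satisfies*
$$\|\psi-g\|_{L^2(K)}\le C\Big(\frac{\log\log W}{\log W}\Big)^4.$$

For rational $H$, Theorems 4.5, 4.6 and 5.1 give the exponential separation. We first describe the flow.

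#### 5.1.1. The reflection laws

Put $R^2=1+H^2$ and $\bar x=x-He_3$, and define
$$u=\Omega_3,\quad\xi=\bar x\cdot\Omega,\quad I=|\bar x|^2-\xi^2,\quad h=H-x_3+\xi u,\quad\eta=\sqrt{1-\ell^2},\quad\Delta=\sqrt{I/R^2-\ell^2}.$$
The angular momentum $\ell$ is conserved. It gives $1-r^2\le\eta^2$ and $\Omega_r^2+u^2\le\eta^2$, where $\Omega_r$ is the radial velocity. Hence $|\xi|\le R\eta$.

In flight, $\xi$ increases at unit speed and $u,I,h$ are constant. In particular, a chord lasts at most $2R\eta$. Expanding $e_3$ in the orthonormal frame
$$O=\big((\bar x-\xi\Omega)/\sqrt I,\ \Omega,\ \bar x\times\Omega/\sqrt I\big)$$
gives $h^2=I(1-u^2)-\ell^2$.

On the lateral wall we have $n_x\perp\bar x$, $n_x\cdot e_3=1/R$ and $r=|\bar x|/R$. Hence $I=|\bar x|^2(\Omega\cdot n_x)^2+R^2\ell^2$ there. The reflection laws are therefore
$$\begin{aligned}\text{lateral:}\quad&u'=u-2\Delta/|\bar x|,&&\xi'=\xi,&&I'=I;\\ \text{base }(u<0)\text{:}\quad&u'=-u,&&\xi'=\xi+2Hu,&&I'=I-4H(h-H)-4H^2u^2.\end{aligned}\tag{5.2}$$
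Two base reflections are never consecutive.

Introduce the bounded variables
$$v=\Delta^2/\eta^2\in(0,1],\qquad w=u/\eta,\qquad\zeta=\xi/\eta.$$
Summing the changes of $\xi$, and then those of $u$, over a time interval of length $\tau$ gives
$$2H\sum_{\rm base}|w|=\tau/\eta+O(1),\qquad\sum_{\rm lateral}\sqrt v\le C(\tau/\eta+1).\tag{5.3}$$

Now let $\eta$ be small. Then $h=H+\eta^2h_1(v,w,\eta)$, where $h_1$ is smooth up to $\eta=0$ and equals $(R^2(v-w^2)-H^2)/2H$ there. Also $x_3=\eta^2(\zeta w-h_1)$.

The line leaves the infinite cone at the larger root of $(h-\xi u)^2=H^2(I+\xi^2)/R^2$, that is, at
$$\zeta_+=\frac{(H/R)\sqrt v-hw}{H^2/R^2-\eta^2w^2}.$$
Put $G=\zeta_+w-h_1$. The next reflection is lateral if $G>0$, and on the base if $G<0$. The function $G$ is smooth in $(\sqrt v,w,\eta)$, and $\partial_w^2G=-R^2/H+O(\eta^2)$.

In these variables, the two laws become
$$(v,w)\mapsto\big(v,\ w-2\sqrt v\,(I+\eta^2\zeta_+^2)^{-1/2}\big),\qquad(v,w)\mapsto\big(v-4H(h_1+Hw^2)/R^2,\ -w\big),$$
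where $I=R^2(1-\eta^2(1-v))$. We have $\partial_vh_1=R^2(1-u^2)/2h$ and $\partial_wh_1=-Iw/h$. On the base, $h=H+\eta^2\zeta w$. Thus, up to an overall sign, the derivatives act on $(dv,-dw)$ by
$$\begin{aligned}\text{lateral:}\quad&\begin{pmatrix}1&0\\a&\alpha\end{pmatrix},&&a=\frac{R^{-1}+O(\eta^2)}{\sqrt v},&&\alpha=1+O(\eta^2\sqrt v);\\ \text{base:}\quad&\begin{pmatrix}\alpha&b\\0&1\end{pmatrix},&&b=\frac{4|w|}{R^2}\big(H^2-1+O(\eta^2)\big),&&\alpha=1+O(\eta^2|w|).\end{aligned}\tag{5.4}$$
All entries are nonnegative, since $H>1$.

Set $d=\min(v,|w|,|G|)$. Within distance $cd^2$ of $(v,w)$, the sign of $G$ is constant, and the logarithms of the nonzero entries in (5.4) have gradient at most $C/d$.

#### 5.1.2. Expansion and oscillation

Let $Z_\delta=\{\ell>0,\ \delta<\eta<2\delta\}$, with $\delta$ small. This set is invariant under the flow, and under vertical translations within $X$. Its positions fill a volume of order $\delta^4$ and its directions an area of order $\delta^2$, so $|Z_\delta|\asymp\delta^6$.

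Fix $t\in[C\delta,T]$. Number the chords of a trajectory in $Z_\delta$ during $[0,t]$ by $j=0,\dots,n$. Let $t_j$ be the last time in $[0,t]$ on chord $j$, and put $m_j=\lfloor(t-t_j)/\delta\rfloor$. Starting from $V_0=(1,0)$, let $V_j=(V_j^1,V_j^2)$ be obtained by applying the matrices (5.4) in turn.

**Lemma 5.2.** *There is $\lambda>0$ such that $|V_j|\le Ce^{-\lambda m_j}V_n^2$ for all $j$. In particular, $V_n^2\ge ce^{\lambda t/\delta}$.*

**Proof.** By (5.3), $\sum|\alpha-1|\le C\delta$. Every product of these factors therefore lies in $[\frac12,2]$.

After a lateral reflection we have $V^1\le CV^2$. This persists, with a larger constant, after one base reflection. Hence $|V_j|\le CV_j^2$ for $j\ge2$.

A base reflection and the following lateral one together multiply $V^2$ by at least $\alpha+ab\ge\alpha(1+c|w|)$. Any other reflection multiplies it by at least $\min(\alpha,1)$. The first identity in (5.3) now gives the claim for $j\ge2$. For $j<2$, use $|V_j|\le2|V_2|$ and $m_j\le m_2+C$. ∎

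**Lemma 5.3.** *At least half of the points of $Z_\delta$ are midpoints of vertical segments $J\subset Z_\delta$, with $|J|\le Ce^{-\lambda t/\delta}$, on which $\Omega_3\circ\Phi_t$ is smooth and has slope at least $c\delta/|J|$ in absolute value.*

**Proof.** *Regular points.* Call $z$ regular if $x(0)$ and $x(t)$ are at distance at least $\kappa\delta^2$ from $\partial X$, and
$$d_j\ge\kappa e^{-\lambda m_j/4}\quad\text{for all }j.\tag{5.5}$$
By invariance of measure, the first requirement excludes measure at most $C\kappa\delta^6$.

For the second, let $\phi$ be the azimuth of $\Omega$, and let $\xi_0$ be the value of $\xi$ on the line at time zero. The two coordinates of $\bar x-\xi\Omega$ in $\Omega^\perp$ are, up to sign, $\ell/\sqrt{1-u^2}$ and $h/\sqrt{1-u^2}$. Thus
$$dy=\frac{d\phi\,du\,d\ell\,dh\,d\xi_0}{1-u^2}=\frac{R^2\eta^3}{2h}\,d\phi\,d\ell\,dv\,dw\,d\xi_0.$$
For chords occupied during a given time interval of length $\delta$, the variables $\xi_0$ and $\ell$ range over intervals of lengths $C\delta$ and $C\delta^2$. Since $\partial_w^2G\le-c$, the set $\{d<s\}$ has area at most $C\sqrt s$. By (2.3), condition (5.5) excludes measure at most
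$$C\delta^6\sum_{m\ge0}(\kappa e^{-\lambda m/4})^{1/2}.$$
Fix $\kappa$ so small that half of $Z_\delta$ is regular. For a regular point, (5.3) and (5.5) show that at most $Ce^{\lambda m/4}$ chords have $m_j=m$.

*Distortion.* Let $z=(x,\Omega)$ be regular. Put $z_s=(x+se_3,\Omega)$ for $|s|\le s_*=\theta\delta^2/V_n^2$, where $\theta$ is a small constant. These points lie in $Z_\delta$. Along them, $\eta$ and $w_0$ are fixed, and $dv_0/ds=-2h/(R^2\eta^2)$.

We claim that the first $n$ reflections of $z_s$ occur on the same walls as those of $z$, and that each $V_j(s)$ is entrywise within a factor 2 of $V_j(0)$. As long as this holds, Lemma 5.2 gives
$$|(v_j,w_j)(s)-(v_j,w_j)(0)|\le C\theta e^{-\lambda m_j}\le C\theta d_j^2.\tag{5.6}$$
So the signs of $G$ cannot change. The logarithms of the nonzero matrix entries change in total by at most
$$C\theta\sum_j\frac{e^{-\lambda m_j}}{d_j}\le C\theta\sum_me^{-\lambda m/2}<\log\tfrac32.$$
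Since the matrices are nonnegative, this improves the factor 2 to $3/2$. The claim follows by continuity.

*The final time.* On the line carrying chord $n$, the point at time $t$ has
$$\zeta=\zeta(0)+t/\eta-2H\sum_{\rm base}|w_j|.$$
By (5.6), this varies by at most $C\theta$. Both $x_3/\eta^2$ and $(|\bar x|^2-R^2)/\eta^2$ are uniformly smooth in $(v,w,\zeta)$. Thus $(r,x_3)$ varies by at most $C\theta\delta^2$, and the point stays in $X$. By convexity, $\Phi_tz_s$ is on chord $n$.

Therefore $\Omega_3(\Phi_tz_s)=\eta w_n(s)$. Its derivative has absolute value at least $cV_n^2/\delta=c\theta\delta/s_*$. The bound on $|J|=2s_*$ comes from Lemma 5.2. ∎

#### 5.1.3. Proof of Theorem 5.1

By (5.1) and the change $\Omega\mapsto-\Omega$, it suffices to study $f(t)=(\ell\Omega_3)\circ\Phi_t$.

(a) On vertical segments in $Z_\delta$, $\ell$ is constant and at least $1/2$. Lemmas 5.3 and 4.4, with the Cauchy–Schwarz inequality, give
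$$c\delta^7\le C\delta^3\|f(t)-g\|_{L^2}+Ce^{-\lambda t/\delta}P.$$
Take $\delta=\lambda t/(2\log P)$. The last term becomes $C/P$, which is negligible for large $P$. This proves the estimate.

If $\psi(t)$ were in $L^2(\mathbb S^2;H^s(X))$ for some $s\in(0,\frac12)$, mollification at scale $C/P$ would give variation at most $P$ and error $O(P^{-s})$. This contradicts the estimate.

(b) Truncation to $[0,2]$ does not increase the error. The threshold for $P$ in (a) is uniform for $t\in[T/2,T]$. Apply Lemma 4.3, integrate in time, and use Theorem 4.6.

(c) We first count base reflections, for arbitrary $\eta$. On the base, the identity for $h^2$ reads
$$H^2\eta^2=R^2\Delta^2-2H\xi u-|\bar x|^2u^2,$$
so $\Delta+|u|\ge c\eta$. Successive base reflections, with incoming values $u_1,u_2$, have a lateral reflection between them. Thus $|u_1|+|u_2|\ge2\Delta/R$, where $\Delta$ is the value between the two, and so $|u_1|+|u_2|\ge c\eta$. By (5.3), there are at most $C/\eta$ base reflections in $[0,T]$.

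Next consider a run of lateral reflections. The oriented plane through the apex and the chord cuts the infinite cone in a sector. A reflection takes the exit generator of this sector to the entry generator of the next one. It therefore acts on the frame by $O\mapsto UOU'$, where $U$ rotates about the axis and $U'$ rotates within the plane.

By symmetry, $U$ and $U'$ depend only on $\ell/\sqrt I$, which is conserved in the run. So $k$ reflections give $U^kOU'^k$, with $I$ and $\xi_0$ unchanged. These data determine the label.

Add $O,U,U',\sqrt I,\xi_0$ and the indicator of the next wall to the functions defining $\Sigma$ in Section 4.1. Near a label of a $\kappa$-good trajectory, any part of a run then has Lipschitz constant at most $Ck\kappa^{-q}\le C\kappa^{-2q}$.

Take $\kappa=\delta^8$. Let $S$ consist of the pairs $(t,z)$ for which $\eta\ge\delta$, the trajectory is $\kappa$-good, and $x(0),x(t)$ are at distance at least $\kappa$ from the wall. Such a trajectory has at most $C/\delta$ runs and base reflections. For a large constant $C$, put
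$$\Gamma=\exp\big(C\delta^{-1}\log(1/\delta)\big).$$
By induction along the trajectory, perturbations smaller than $1/\Gamma$ follow the same walls and end on the corresponding chord. Since $f$ is bounded, its restriction to $S$ is $C\Gamma$-Lipschitz.

Extend this restriction with the same constant, and truncate it at $\pm\max(\eta,\delta)$. Since $|f|\le\eta$, the resulting $C\Gamma$-Lipschitz function has squared $L^2(K)$ error at most
$$C\kappa+C\delta^2|\{\eta<\delta\}|\le C\delta^8.$$
After inserting it in (5.1) and mollifying, we get $F\in C_c^\infty(\mathbb R^7)$ with $\|\psi-F\|_{L^2(K)}\le C\delta^4$ and $C_F:=\int(1+|\omega|)|\hat F(\omega)|\,d\omega\le\Gamma^C$.

Barron's theorem [24, Theorem 3] gives a two-layer tanh network with $m$ neurons, weights at most $C(m+C_F)$, and $L^2(K)$ distance at most $CC_Fm^{-1/2}$ from $F$. Thus width and weights $\Gamma^C$ give error $C\delta^4$. Choose $\delta=C\log\log W/\log W$. ∎

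### 5.2. Curved edges

The obstruction needs neither symmetry nor incompatible data. Suppose that, near a point $x_*\in\partial X$, the domain is bounded by two smooth faces meeting transversally, with inner unit normals $n_1,n_2$ at $x_*$. Assume:

**(E)** $n_1\cdot n_2>0$, and the curvature vector of the edge at $x_*$ is a combination of $n_1,n_2$ with positive coefficients.

This condition is open. It holds for the intersection of two distinct unit balls whose centres are less than $\sqrt2$ apart.

Let $\nu$ be the binormal of the edge at $x_*$, and put
$$\mathcal E_P(\psi_0)=\inf\{\|\psi-g\|_{L^2(K)}:\ \operatorname{Var}_\nu g(t)\le P\text{ for all }t\}.$$
Let $\mathcal F$ be the closure of $C_c^\infty(Z)$ in $C^\infty(\overline Z)$.

**Theorem 5.4.** *Assume (E). For every $k\in\mathbb N$ and $r_0>0$, and all large $P$, there is $\psi_0\in C_c^\infty(Z)$ with*
$$\|\psi_0\|_{C^k}<r_0,\qquad\mathcal E_P(\psi_0)\ge(\log P)^{-C(k+1)}.$$
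*For a residual set of $\psi_0\in\mathcal F$, $\mathcal E_P(\psi_0)$ is not $O(P^{-s})$ for any $s>0$. For these data, $\psi\notin L^2((0,T)\times\mathbb S^2;H^s(X))$ for every $s>0$. Moreover, neither the fixed-depth networks nor the finite elements of Lemma 4.3 converge at an algebraic rate.*

**Proof.** *Step 1: rescaling.* Choose coordinates and a unit of length so that $x_*=0$ and the edge is $x'=\gamma(x_1)$, with $x'=(x_2,x_3)$, $\gamma'(0)=0$ and $\gamma''(0)=(0,1)$. Then $\nu=\pm e_2$. In the $x'$-plane,
$$n_1=(\sin\phi_1,\cos\phi_1),\qquad n_2=(-\sin\phi_2,\cos\phi_2),\qquad\phi_i>0,\quad\phi_1+\phi_2<\pi/2.$$
For $\Omega=(\Omega_1,\Omega')$ with $\Omega_1>0$, set
$$x_1=\delta\tau,\qquad x'=\gamma(x_1)+\delta^2q,\qquad\Omega'/\Omega_1=\gamma'(x_1)+\delta p,\qquad E=|p|^2/2+q_2.$$
Then $dz\asymp\delta^7d\tau\,dq\,dp$. In flight, $dq/d\tau=p$ and $dp/d\tau=-\gamma''(\delta\tau)$. The rescaled walls and reflection laws depend smoothly on the parameters $(\delta\tau,\delta)$. At $(0,0)$, they describe elastic motion under unit gravity in the wedge $\{n_1\cdot q>0,\ n_2\cdot q>0\}$.

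Put $N=\delta^{-\vartheta}$, with $\vartheta>0$ small. The exponents in bounds $N^C$ below do not depend on $\vartheta$. For $E\le4$ and $|\tau|\le4N$, the true system differs from the limit by $O(\delta N)$, with derivatives.

*Step 2: regular points.* Fix $t\in[\delta N,2\delta N]$. Put $d=N^{-3}$ and $Z_0=\{|\tau|<1,\ 1<E<2\}$. Call $z\in Z_0$ regular if:

- $q$ is at distance at least $d$ from the walls at times $0$ and $t$;
- every reflection during $[0,t]$, on wall $i$, has $|q|\ge d$ and $|p\cdot n_i|\ge d$.

Until the second condition fails, reflections are at least $cd$ apart in $\tau$. There are thus at most $N^C$ of them, and $E$ changes by at most $\delta N^C$. A first failure therefore has $E\le3$ and $|\tau|\le3N$. Such reflections have flux measure $O(\delta^7N^2d)$. By (2.3) and invariance of measure, at least half of $Z_0$ is regular.

On wall $i$, describe an outgoing state by $(E,v,w,\tau)$, where
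$$v=(p\cdot n_i)^2/\sin2\phi_i,\qquad w=(-1)^{i+1}p_1.$$
Along a flight, the defining function of each wall is strictly concave in $\tau$. Reflections on a regular trajectory are transversal and away from the corner, both with margin $d$. The implicit function theorem therefore applies on an $N^{-C}$-neighbourhood of each outgoing state. There, the true and limiting maps to the next reflection use the same wall, have derivatives up to order two bounded by $N^C$, and differ by at most $\delta N^C$ in $C^1$. The same holds for the initial flight.

*Step 3: expansion.* In the limit system, the quantities
$$v_i=\big((p\cdot n_i)^2+2\cos\phi_i\ q\cdot n_i\big)/\sin2\phi_i$$
are constant in flight. Expanding them gives
$$v_1+v_2=\mu_0E-\mu p_1^2,\qquad\mu_0=\cot\phi_1+\cot\phi_2,\qquad\mu=\cot2\phi_1+\cot2\phi_2>0.$$
A flight to the other wall therefore changes $(v,w)$ to $(\mu_0E-v-\mu w^2,-w)$. It starts with $w\ge cd$, since it covers a horizontal distance at least $cd$ in bounded time. Each reflection then adds a positive constant multiple of $\sqrt v$ to $w$.

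Up to sign, the derivative of the limiting map in $(v,w)$ is thus
$$M_j=\begin{pmatrix}1&0\\a_j&1\end{pmatrix}\quad\text{or}\quad M_j=\begin{pmatrix}1&0\\a_j&1\end{pmatrix}\begin{pmatrix}1&2\mu w_j\\0&1\end{pmatrix},\qquad c\le a_j\le N^C.$$
The second form occurs at a change of wall. We evaluate these matrices at the states of the true trajectory, numbered $j=1,\dots,m$.

In the limit system, the bounded quantity $w\cot\phi_i-p_2$ increases at unit speed in flight and is preserved by reflection on wall $i$. It drops by $\mu_0w$ when the index $i$ changes. On the true trajectory, these relations hold up to a total error $\delta N^C$. Hence $\sum w_j\ge cN$, summed over the changes of wall.

Translate the initial $q_1$ by $s$. This fixes $E,p,\tau$, and changes $v_i$ by $\pm s$. The limiting variation of $(v,w)$ after the first reflection is $\pm V_1$, with $V_1=(1,a_0)$. Put $V_{j+1}=M_jV_j$ and $b_j=V_j^2$. The $b_j$ increase, and
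$$N^{-C}b_j\le V_j^1\le Cb_j.$$
For the lower bound, a change of wall makes $V^1\ge cd\,V^2$, and the ensuing run adds at most $N^CV^1$ to $V^2$.

Each change of wall multiplies $V^1$ by at least $1+cw_j$, so $b_m\ge ce^{cN}$. Nonnegativity also gives $\|M_{l-1}\cdots M_j\|\le N^Cb_l/b_j$. The full limiting Jacobians $\mathcal J_j$ are block triangular, with diagonal blocks $1,\pm M_j,1$ and other entries at most $N^C$. Expanding their product gives
$$\|\mathcal J_{l-1}\cdots\mathcal J_j\|\le N^Cb_l/b_j.\tag{5.7}$$

*Step 4: linearization.* Let $|s|\le\delta^{1/2}/b_m$, and let $Q_j$ be the resulting displacement of state $j$. By Step 2,
$$Q_{j+1}=\mathcal J_jQ_j+O\big(N^C(\delta|Q_j|+|Q_j|^2)\big),$$
with an analogous formula for the initial flight. We claim that $Q_l$ differs from its limiting linear prediction by at most $\delta^{1/4}|s|b_l$.

If this holds for $j<l$, then $|Q_j|\le N^C|s|b_j\le N^C\delta^{1/2}$. By (5.7), the accumulated error at step $l$ is at most $N^C\delta^{1/2}|s|b_l$. This proves the claim for small $\vartheta$. In particular,
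$$w_m(s)=w_m(0)\pm sb_m\big(1+O(\delta^{1/4})\big).\tag{5.8}$$
The physical reflection points and times move by at most $\delta^{3/2}N^C$. So at time $t$ the perturbed particle is on the same flight, at rescaled distance at least $d/2$ from the walls. There, $p_1=\pm w_m(s)+O(\delta N)$.

*Step 5: the data.* Let $f_0=\chi p_1$. Here $\chi\in C_c^\infty(Z)$ equals 1 where $E\le3$, $|\tau|\le3N$, and the distance from the walls is at least $d/2$. We can arrange $|f_0|\le C$ and $\|f_0\|_{C^k}\le C_k\delta^{-3k}$. Lemma 4.4 and (5.8) give
$$\|f_0\circ\Phi_t-g\|_{L^1(Z_0)}\ge c\delta^{1/2}|Z_0|-Ce^{-cN}\operatorname{Var}_\nu g.$$

Take $\psi_0(x,\Omega)=f_0(x,-\Omega)$. Up to time $t$, collisions change the solution by $O(\delta N)$ in $L^\infty$, which is negligible compared with $\delta^{1/2}$. Since $|Z_0|\asymp\delta^7$, the $L^2(Z)$ error at time $t$ is at least $c\delta^4$ whenever $\operatorname{Var}_\nu g\le e^{cN/2}$.

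Integrate over $t\in[\delta N,2\delta N]$ and multiply the datum by $\delta^{3k+1}$. Its $C^k$ norm is then below $r_0$, and $\mathcal E_P\ge\delta^{3k+6}$ for $P\le e^{cN/4}$. Choosing $N=C\log P$ proves the first assertion.

Finally, consider the closed sets
$$\mathcal F_j=\{\psi_0\in\mathcal F:\mathcal E_P(\psi_0)\le P^{-1/j}\text{ for all }P\ge j\}.$$
If one had an interior point, subtraction would give $\mathcal E_{2P}\le2P^{-1/j}$ on a $C^k$ ball about zero. This contradicts the first assertion, so their union is meagre. The remaining claims follow from mollification and Lemma 4.3, as in Theorem 5.1. ∎

**Remark 5.5.** This proof uses only that $\mathcal L$ is bounded on $L^2$ and $L^\infty$. Theorem 5.4 therefore also holds for bounded variable cross-sections and the anisotropic scattering operators of [1].

## 6. Conclusions and future work

This paper gives quantitative results for the DNN approach to linear transport with specular reflection: 1) deep networks reduce the loss and the error at an algebraic rate; 2) in a domain as simple as a cone, fixed-depth networks and finite elements converge at best logarithmically. The angular average of (5.1) is constant in space, so this difficulty cannot be detected from that average alone.

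Our results concern the existence of networks and the integral form of the loss. They do not show that gradient descent on sampled points finds the networks of Theorem 4.5. It also remains to determine the best exponent in that theorem, to remove the weight restriction from the lower bound for tanh, and to treat edges that fail condition (E).

## References

1. Z. Chen, L. Liu, L. Mu, *Solving the linear transport equation by a deep neural network approach*, arXiv:2102.09157.
2. M. Raissi, P. Perdikaris, G. E. Karniadakis, *Physics-informed neural networks*, J. Comput. Phys. 378 (2019).
3. H. J. Hwang, J. W. Jang, H. Jo, J. Y. Lee, *Trend to equilibrium for the kinetic Fokker–Planck equation via the neural network approach*, arXiv:1911.09843.
4. S. Mishra, R. Molinaro, *Physics informed neural networks for simulating radiative transfer*, arXiv:2009.13291.
5. Y. Lu, L. Wang, W. Xu, *Solving multiscale steady radiative transfer equation using neural networks with uniform stability*, arXiv:2110.07037.
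6. F. Laakmann, P. Petersen, *Efficient approximation of solutions of parametric linear transport equations by ReLU DNNs*, arXiv:2001.11441.
7. W. Dahmen, *Compositional sparsity, approximation classes, and parametric transport equations*, arXiv:2207.06128.
8. M. Telgarsky, *Benefits of depth in neural networks*, COLT 2016.
9. V. Chatziafratis, S. G. Nagarajan, I. Panageas, X. Wang, *Depth-width trade-offs for ReLU networks via Sharkovsky's theorem*, ICLR 2020.
10. D. Rim, L. Venturi, J. Bruna, B. Peherstorfer, *Depth separation for reduced deep networks in nonlinear model reduction*, arXiv:2007.13977.
11. Y. Guo, C. Kim, D. Tonon, A. Trescases, *Regularity of the Boltzmann equation in convex domains*, Invent. Math. 207 (2017).
12. C. Kim, D. Lee, *Hölder regularity of the Boltzmann equation past an obstacle*, arXiv:2111.07558.
13. G. Alberti, G. Crippa, A. L. Mazzucato, *Loss of regularity for the continuity equation with non-Lipschitz velocity field*, Ann. PDE 5 (2019).
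14. H. E. Lehtihet, B. N. Miller, *Numerical study of a billiard in a gravitational field*, Physica D 21 (1986).
15. M. P. Wojtkowski, *A system of one dimensional balls with gravity*, Comm. Math. Phys. 126 (1990).
16. A. Katok, J.-M. Strelcyn, *Invariant Manifolds, Entropy and Billiards; Smooth Maps with Singularities*, Springer, 1986.
17. L. A. Bunimovich, G. Del Magno, *Semi-focusing billiards: hyperbolicity*, Comm. Math. Phys. 262 (2006).
18. I. P. Cornfeld, S. V. Fomin, Ya. G. Sinai, *Ergodic Theory*, Springer, 1982.
19. J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
20. Y. Yomdin, G. Comte, *Tame Geometry with Application in Smooth Analysis*, Springer, 2004.
21. F. Golse, P.-L. Lions, B. Perthame, R. Sentis, *Regularity of the moments of the solution of a transport equation*, J. Funct. Anal. 76 (1988).
22. S. Arora, B. Barak, *Computational Complexity: A Modern Approach*, Cambridge University Press, 2009.
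23. P. L. Bartlett, V. Maiorov, R. Meir, *Almost linear VC-dimension bounds for piecewise polynomial networks*, Neural Comput. 10 (1998).
24. A. R. Barron, *Universal approximation bounds for superpositions of a sigmoidal function*, IEEE Trans. Inform. Theory 39 (1993).
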